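\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{problem}[equation]{Problem}
\newtheorem{definition}[equation]{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Analysis of the Biological Oja's Rule for Streaming PCA}
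\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oja's rule is a local Hebbian update by which a single neuron learns the top eigenvector of its input covariance. Chou and Wang [COLT 2020] proved that this rule, with no explicit normalization, solves streaming principal component analysis (PCA) at a nearly optimal rate, both from a correlated start and from a random one.

We give a short, self-contained proof of their main theorem. It rests on two one-step inequalities: one for an exponential moment of the error, and one for the second-moment matrix of a rescaled weight vector. These replace the interval schemes, the pull-out lemma and the entire cross-term analysis of the original proof. The resulting rates also have fewer logarithmic factors.
\end{abstract}

\section{Introduction}

A sensory neuron receives its inputs one at a time, and each of its synapses sees only its own weight and the activity at its two ends. Oja~\cite{Oja82} found a learning rule that respects these constraints and still extracts the first principal component of the input. Since sensory inputs have very high dimension, it matters how the learning time depends on the dimension. Chou and Wang~\cite{CW20} determined this up to logarithmic factors.

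\begin{theorem}[\cite{CW20}, informal]
The biological Oja's rule solves streaming PCA at a nearly optimal rate. The number of steps is independent of the dimension for a correlated start, and polylogarithmic in the dimension for a random start.
\end{theorem}

The purpose of this paper is to prove this theorem simply. Section~\ref{sec:def} gives the setting and Section~\ref{sec:results} the result. Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:related} describes what they owe to earlier work.

\subsection{The rule and the problem}\label{sec:def}

\begin{problem}[Streaming PCA]\label{prob:pca}
Let $n\geq2$ and let $\bx_1,\bx_2,\dots$ be i.i.d.\ unit vectors in $\Real^n$. Suppose $A=\Exp[\bx_t\bx_t^\top]$ has eigenvalues $\lambda_1>\lambda_2\geq\dots\geq\lambda_n\geq0$ and unit top eigenvector $\bv_1$, and put $\gap=\lambda_1-\lambda_2$. The task is to read the stream once and find $\bw$ with $\ip{\bw}{\bv_1}^2/\|\bw\|^2\geq1-\epsilon$.
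\end{problem}

\begin{definition}[Biological Oja's rule]\label{def:oja}
Given a learning rate $\eta>0$ and a unit vector $\bw_0$ independent of the stream, set
\begin{equation}\label{eq:oja}
y_t=\ip{\bx_t}{\bw_{t-1}},\qquad \bw_t=\bw_{t-1}+\eta y_t(\bx_t-y_t\bw_{t-1}).
\end{equation}
\end{definition}

As in~\cite{CW20}, the name \emph{ML Oja's rule} refers to the variant that multiplies by $I+\eta\bx_t\bx_t^\top$ and then divides by the norm. That variant is not local.

\subsection{Our results}\label{sec:results}

We prove both parts of the main theorem of Chou and Wang~\cite[Theorem~4.1]{CW20}, under the same assumptions and for a wider range of learning rates. The formal statement is Theorem~\ref{thm:main}. With failure probability $\delta$, the number of steps is
\[
O\left(\frac{\lambda_1}{\gap^2}\cdot\frac{\log\frac1\epsilon\,\log\frac2\delta}{\epsilon}\right)
\qquad\text{and}\qquad
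O\left(\frac{\lambda_1}{\gap^2}\cdot\log\frac{n}{\epsilon\delta}\cdot
\max\left\{\frac{\log\frac2\delta}{\epsilon},\ \frac{\log\frac n\delta}{\delta^2}\right\}\right)
\]
for a correlated start (\emph{local convergence}) and a random start (\emph{global convergence}), respectively. The first bound drops the $\log\log\log(1/\epsilon)$ term of~\cite{CW20}. In the second, the factor $\log^2\frac{\lambda_1n}{\delta\,\gap^2}$ that accompanies $\delta^{-2}$ in~\cite{CW20} becomes $\log\frac n\delta$. We do not revisit their separate theorem on continual learning.

\subsection{Technical overview}\label{sec:overview}

Take $\bv_1=\be_1$, so that the first coordinate $w_{t,1}$ of $\bw_t$ is the signal.

\paragraph{Insight 1: The drift and the variance have the same shape.}
Let $s\approx1-w_{t,1}^2$ be the error. One step lowers $s$ by at least about $2\eta\,\gap\cdot s(1-s)$ on average, with variance $O(\eta^2\lambda_1)\cdot s(1-s)$. For a suitable $\nu$ of order $\eta\lambda_1/\gap$, the drift therefore pays for the variance in the exponential moment $\Exp[e^{s/\nu}]$, at every value of $s$. One inequality covers all scales of the error, so time need not be cut into intervals.

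\paragraph{Insight 2: After rescaling, the signal is a martingale.}
The conditional mean of $w_{t+1,1}$ is exactly $h_tw_{t,1}$, where $h_t=1+\eta(\lambda_1-\bw_t^\top A\bw_t)$. Hence the first coordinate of $\bu_t=\bw_t/(w_{0,1}h_0\cdots h_{t-1})$ is a martingale started at $1$. While the error is large, the product $h_0\cdots h_{t-1}$ grows exponentially, but $\bw_t$ stays bounded. So either the error becomes small or this martingale falls below $1/2$. A variance bound shows that the latter is unlikely.

\paragraph{Insight 3: Average over the start.}
The noise in that martingale involves the \emph{cross term} $\ip{\bx_t}{\bu_{t-1}}$, which can have order $\sqrt n$. The hardest part of~\cite{CW20} bounds the corresponding term at all times with high probability. A variance bound needs only its mean square, which is at most $\|\Exp[\bu_{t-1}\bu_{t-1}^\top]\|$. Here the expectation includes $\bw_0$. After discarding a set of starts of probability $O(\delta)$, this operator norm is initially $O(1/\delta)$ in every dimension, and it grows by a factor of only $1+O(\eta^2\lambda_1)$ per step. The variance at the relevant time $T$ is thus $O(\eta^2\lambda_1T/\delta)$. Requiring it to be $O(\delta)$ gives the $\delta^2$ in the theorem.

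\subsection{Related works}\label{sec:related}

\paragraph{The biological rule.}
Convergence in the limit is classical~\cite{Oja82,OK85,Duf97}. The only earlier proof we know of the theorem above is that of Chou and Wang~\cite{CW20}. We keep their two-phase plan and their logistic lower bound on the drift, and Lemma~\ref{lem:norm} is a variant of their norm bound. Our rescaling is their ``ODE trick'' of dividing by the accumulated drift, applied with the exact random multiplier and to the whole vector. Table~\ref{tab:compare} compares the two proofs. Chou, Sandhu, Wang and Yu~\cite{CSWY21} later streamlined the stopping-time method and obtained a sharp local bound for streaming $k$-PCA, leaving global convergence for future work.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|p{6.6cm}|p{5cm}|}
\hline
 & Chou and Wang~\cite{CW20} & This paper\\ \hline
Local phase & Freedman's inequality and the pull-out lemma on $\log\log(1/\epsilon)$ intervals (their Section~6) & One exponential-moment recursion (Lemma~\ref{lem:mgf})\\ \hline
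Global phase & $O(\log(n/\delta))$ doubling intervals with three stopping times (their Section~7) & One use of Chebyshev's inequality (Section~\ref{sec:reach})\\ \hline
Cross term & $n-1$ auxiliary processes per input, shifted stopped processes and an induction on time (their Section~8 and Appendix~D) & One second-moment recursion (Lemma~\ref{lem:second})\\ \hline
\end{tabular}
\caption{The ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\paragraph{The ML rule.}
Up to scale, the ML rule outputs $B_t\bw_0$, where $B_t$ is a product of independent matrices that does not depend on $\bw_0$. Jain, Jin, Kakade, Netrapalli and Sidford~\cite{JJKNS16} bound $\|\Exp[B_tB_t^\top]\|$ by a one-step recursion and control the growth along $\bv_1$ by Chebyshev's inequality. Our global phase adapts these two ideas. Recent moment analyses~\cite{GKTY26,PRS26} also work with $B_t$. These arguments do not apply as they stand to~\eqref{eq:oja}, whose update matrix depends on the current weights through $y_t^2$. Dividing the weights by the signal appears in~\cite{AL17,CW20,HNW21}, which obtain the $\delta^{-2}$ dependence by controlling cross terms with high probability.

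\paragraph{Exponential moments.}
Balsubramani, Dasgupta and Freund~\cite{BDF13} studied the moment generating function of the error for Krasulina's method and the ML rule, with rates polynomial in the dimension. Harvey, Liaw, Plan and Randhawa~\cite{HLPR19} used a recursion on exponential moments for contracting processes whose variance is proportional to their value. Our local phase is an instance of this technique. A different approach to concentration for such recursions appears in~\cite{PRS25}.

\section{Preliminaries}

\subsection{Notations}

Logarithms are natural, $a\wedge b=\min\{a,b\}$, and $\|\cdot\|$ is the Euclidean norm or the operator norm. Vectors are bold and their coordinates are not. The $\sigma$-algebra generated by $\bw_0,\bx_1,\dots,\bx_t$ is $\cF_t$.

When analyzing the step from $t-1$ to $t$ we omit time indices. We write $\bx,y$ for $\bx_t,y_t$. Every other process is unprimed at time $t-1$ and primed at time $t$, so that $\bw'=\bw+\eta y(\bx-y\bw)$. The symbol $\Exp_\bx$ denotes $\Exp[\,\cdot\mid\cF_{t-1}]$.

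\subsection{Probability toolbox}

Besides the inequalities of Markov, Chebyshev and Jensen, we use three standard facts.

\begin{lemma}[Ville's inequality~\cite{Vil39}]\label{lem:ville}
A nonnegative supermartingale $(M_t)$ satisfies $\Pr[\max_{t\leq T}M_t\geq a]\leq\Exp[M_0]/a$ for all $T$ and $a>0$.
\end{lemma}

\begin{lemma}\label{lem:exp}
If $|X|\leq1$, then $\Exp[e^X]\leq\exp(\Exp[X]+\Exp[X^2])$.
\end{lemma}
\begin{proof}
Use $e^x\leq1+x+x^2$ for $|x|\leq1$, take expectations, and use $1+x\leq e^x$.
\end{proof}

\begin{lemma}\label{lem:ball}
If $\bw$ is uniform on the unit sphere of $\Real^n$, then $\Pr[|w_1|\leq r]\leq r\sqrt n$ for all $r\geq0$.
\end{lemma}
\begin{proof}
We may assume $r\leq1$. For $n=2$ the probability is $\frac2\pi\arcsin r\leq r$. For $n\geq3$ the density of $w_1$ is largest at $0$, where it equals $\Gamma(\frac n2)/(\sqrt\pi\,\Gamma(\frac{n-1}2))$. By log-convexity of $\Gamma$, this is at most $\sqrt{n/(2\pi)}\leq\sqrt n/2$.
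\end{proof}

\section{Main Result}

\begin{theorem}[Main Theorem]\label{thm:main}
In the setting of Problem~\ref{prob:pca} and Definition~\ref{def:oja}, let $\epsilon\in(0,\frac14)$, $\delta\in(0,1)$ and $c=10^{-5}$. Then
\[
\Pr\left[\frac{\ip{\bw_T}{\bv_1}^2}{\|\bw_T\|^2}<1-\epsilon\right]<\delta
\]
in each of the following cases.
\begin{itemize}
\item (Local Convergence) The start satisfies $\ip{\bw_0}{\bv_1}^2\geq2/3$, and
\[
\eta\leq\frac{c\,\gap}{\lambda_1}\cdot\frac{\epsilon}{\log\frac2\delta},\qquad
T=\left\lceil\frac{4\log\frac1\epsilon}{\eta\,\gap}\right\rceil.
\]
\item (Global Convergence) The start $\bw_0$ is uniform on the unit sphere, and
\[
\eta\leq\frac{c\,\gap}{\lambda_1}\left(\frac{\epsilon}{\log\frac2\delta}\wedge\frac{\delta^2}{\log\frac n\delta}\right),\qquad
T=\left\lceil\frac{20\left(\log\frac1\epsilon+\log\frac n\delta\right)}{\eta\,\gap}\right\rceil.
\]
\end{itemize}
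\end{theorem}

This contains~\cite[Theorem~4.1]{CW20}. There $T$ is the same function of $\eta$ up to constants, and the local and global learning rates are
\[
\Theta\left(\frac{\gap}{\lambda_1}\cdot\frac{\epsilon}{\log_2\frac{\log_2\log_2(1/\epsilon)}{\delta}}\right)
\qquad\text{and}\qquad
\Theta\left(\frac{\gap}{\lambda_1}\left(\frac{\epsilon}{\log_2\frac{\log_2(n/\epsilon)}{\delta}}\wedge\frac{\delta^2}{\log_2^2\frac{\lambda_1n}{\delta\,\gap^2}}\right)\right),
\]
for $\epsilon<\frac18$ and $\epsilon<\frac14$ respectively. In these ranges, both denominators under $\epsilon$ are $\Omega(\log\frac2\delta)$. The denominator under $\delta^2$ is at least $\log\frac n\delta$, because $\gap\leq\lambda_1\leq\operatorname{tr}A=1$. So these learning rates, with a small enough absolute constant, satisfy our hypotheses. The largest $\eta$ that we allow gives the rates in Section~\ref{sec:results}.

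\paragraph{Proof structure of Theorem~\ref{thm:main}.}
Section~\ref{sec:pre} defines an error $s_t$ and records deterministic bounds. Section~\ref{sec:local} takes the error from $1/2$ to $\epsilon$. Section~\ref{sec:global} shows that a random start reaches error $1/2$, and then combines the two phases.

\section{Preprocessing}\label{sec:pre}

\subsection{Coordinates and parameters}

Both~\eqref{eq:oja} and the uniform distribution on the sphere are preserved by orthogonal changes of basis. We may therefore assume $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\bv_1=\be_1$. Define the \emph{drift rate} and the \emph{noise level} by
\[
\gamma=\eta\,\gap,\qquad \nu=\frac{8\eta\lambda_1}{\gap},\qquad\text{so that}\qquad
\gamma\leq\eta\leq\frac\nu8\quad\text{and}\quad\gamma\nu=8\eta^2\lambda_1 .
\]
In both cases of Theorem~\ref{thm:main} we have $\nu\leq10^{-4}\epsilon/\log\frac2\delta$. Since $\epsilon\log\frac1\epsilon\leq\frac1e<\log2$, this implies
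\begin{equation}\label{eq:params}
\nu\log\tfrac1\epsilon\leq10^{-4}\qquad\text{and}\qquad 9e^{-\epsilon/(2\nu)}\leq9(\delta/2)^{5000}<\delta/2 .
\end{equation}
From now on we assume $\nu\leq1/10$, and hence $\eta\leq1/80$.

\subsection{Deterministic bounds}

Call $\bw$ \emph{admissible} if $0<\|\bw\|^2\leq1+\eta$. Here and in Section~\ref{sec:local} we allow any admissible start, so that the rule can be restarted later.

\begin{lemma}\label{lem:norm}
If $\bw$ is admissible, then so is $\bw'$.
\end{lemma}
\begin{proof}
Let $a=\eta y^2\in[0,1)$. Expanding the square of $\bw'=(1-a)\bw+\eta y\bx$ gives
\[
\|\bw'\|^2-1=(1-a)^2(\|\bw\|^2-1)+\eta a-a^2\leq(1-a)\eta+\eta a=\eta .
\]
Also $\bw'\neq0$, because $\ip{\bw'}{\bw}=(1-a)\|\bw\|^2+a>0$.
\end{proof}

Define
\[
s_t=1-(1-\eta)w_{t,1}^2\qquad\text{and}\qquad q_t=\bw_t^\top A\bw_t .
\]
By Lemma~\ref{lem:norm}, every step has $y^2\leq1+\eta$ and $\Exp_\bx[y^2]=q\leq(1+\eta)\lambda_1$.

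\begin{lemma}\label{lem:basic}
At every step,
\[
\text{(a)}\ \ 0\leq1-\frac{w_1^2}{\|\bw\|^2}\leq s\leq1,\qquad
\text{(b)}\ \ (x_1-yw_1)^2\leq s,\qquad
\text{(c)}\ \ \eta(\lambda_1-q)\geq\gamma\left(s-\frac\nu4\right).
\]
\end{lemma}
\begin{proof}
Part (a) follows from $\|\bw\|^{-2}\geq(1+\eta)^{-1}\geq1-\eta$. For (b), the Cauchy--Schwarz inequality gives
\[
(x_1-yw_1)^2=\ip{\bx}{\be_1-w_1\bw}^2\leq1-2w_1^2+w_1^2\|\bw\|^2\leq s .
\]
For (c), use $w_1^2=1-s+\eta w_1^2\leq1-s+2\eta$ to get
\[
q\leq\lambda_2\|\bw\|^2+\gap\cdot w_1^2\leq\lambda_1-\gap\cdot s+2\eta\lambda_1 .
\]
Now multiply by $\eta$ and note that $2\eta^2\lambda_1=\gamma\nu/4$.
\end{proof}

By (a), Theorem~\ref{thm:main} follows once we show that $\Pr[s_T>\epsilon]<\delta$.

\section{Local Convergence: From a Correlated Start}\label{sec:local}

\begin{theorem}[From error $1/2$ to error $\epsilon$]\label{thm:local}
Let $\epsilon\in(0,\frac14)$, and let $\bw_0$ be admissible with $s_0\leq\frac12$. If $4\log\frac1\epsilon\leq\gamma T\leq\frac1{4\nu}$, then
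\[
\Pr[s_T>\epsilon]\leq9e^{-\epsilon/(2\nu)} .
\]
\end{theorem}

\paragraph{Proof overview.}
We prove a one-step bound on $e^{s_t/\nu}$ and use it twice. With Ville's inequality, it keeps the error below $3/4$. With Jensen's inequality, it shows that the error contracts in that region.

\subsection{The exponential moment of one step}

\begin{lemma}\label{lem:mgf}
At every step,
\[
\Exp_\bx\big[e^{s'/\nu}\big]\leq\exp\left(\frac{s-\gamma s(1-s)}{\nu}+\frac\gamma2\right).
\]
\end{lemma}
\begin{proof}
Write $w_1'=w_1+\eta z$ with $z=y(x_1-yw_1)$. Then $\Exp_\bx[z]=(\lambda_1-q)w_1$, and $z^2\leq sy^2$ by Lemma~\ref{lem:basic}(b). Since $(w_1')^2\geq w_1^2+2\eta w_1z$, we have
\[
\frac{s'}{\nu}\leq\frac s\nu+X,\qquad\text{where}\quad X=-\frac{2\eta(1-\eta)w_1z}{\nu}.
\]
Recall that $(1-\eta)w_1^2=1-s$. Thus $X^2\leq4\eta^2s(1-s)y^2/\nu^2\leq2\eta^2/\nu^2\leq1$. Using $\Exp_\bx[y^2]\leq2\lambda_1$ for the second moment and Lemma~\ref{lem:basic}(c) for the first, we obtain
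\begin{align*}
\Exp_\bx[X^2]&\leq\frac{8\eta^2\lambda_1\,s(1-s)}{\nu^2}=\frac{\gamma s(1-s)}{\nu},\\
\Exp_\bx[X]&=-\frac{2(1-s)\,\eta(\lambda_1-q)}{\nu}\leq-\frac{2\gamma s(1-s)}{\nu}+\frac\gamma2 .
\end{align*}
Lemma~\ref{lem:exp} finishes the proof.
\end{proof}

\subsection{Iterating the bound}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\cG_t$ be the event that $s_0,\dots,s_t\leq\frac34$. By Lemma~\ref{lem:mgf}, $\exp(s_t/\nu-\gamma t/2)$ is a supermartingale. Lemma~\ref{lem:ville} gives
\[
\Pr[\neg\cG_T]\leq\exp\left(\frac1{2\nu}-\frac3{4\nu}+\frac{\gamma T}2\right)\leq e^{-1/(8\nu)}\leq e^{-\epsilon/(2\nu)} .
\]

Next let $m_t=\Exp[\one_{\cG_t}e^{s_t/\nu-2}]$. On $\cG_{t-1}$ we have $1-s_{t-1}\geq\frac14$. So Lemma~\ref{lem:mgf} and Jensen's inequality give
\[
m_t\leq\Exp\left[\one_{\cG_{t-1}}e^{(1-\gamma/4)(s_{t-1}/\nu-2)}\right]\leq m_{t-1}^{1-\gamma/4}.
\]
Since $m_0\leq e^{1/(2\nu)}$ and $(1-\gamma/4)^T\leq e^{-\gamma T/4}\leq\epsilon$, we get $m_T\leq e^{\epsilon/(2\nu)}$. By Markov's inequality,
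\[
\Pr[\cG_T,\ s_T>\epsilon]\leq e^{2-\epsilon/\nu}\,m_T\leq e^2\cdot e^{-\epsilon/(2\nu)} .
\]
Add the two bounds and use $1+e^2<9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, local convergence]
We have $s_0\leq1-\frac23(1-\eta)\leq\frac12$. By~\eqref{eq:params}, $4\log\frac1\epsilon\leq\gamma T\leq5\log\frac1\epsilon\leq\frac1{4\nu}$. Theorem~\ref{thm:local} and~\eqref{eq:params} now give $\Pr[s_T>\epsilon]<\delta/2$.
\end{proof}

The constant $2/3$ plays no special role. If $s_0\leq1-\alpha$ for some $\alpha>0$, the proof of Theorem~\ref{thm:local} applies with threshold $1-\alpha/2$ and with $1/\alpha$ in place of the $2$ in $m_t$. It bounds $\Pr[s_T>\epsilon]$ by $\exp(\frac{\gamma T}2-\frac\alpha{2\nu})+\exp(\frac1\alpha+\frac1\nu(e^{-\alpha\gamma T/2}-\epsilon))$, which gives the same rate for any constant initial correlation.

\section{Global Convergence: From a Random Start}\label{sec:global}

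In this section $\bw_0$ is uniform on the unit sphere, and $\tau$ is the first time $t$ with $s_t\leq\frac12$.

\begin{theorem}[From a random start to error $1/2$]\label{thm:global}
Let $p\in(0,1)$. If $4\log\frac{4\sqrt n}{p}\leq\gamma T\leq\frac{p^2}{32\nu}$, then $\Pr[\tau>T]\leq2p$.
\end{theorem}

\paragraph{Proof overview.}
We rescale the weights so that their first coordinate is a martingale, and we bound their second-moment matrix. Chebyshev's inequality then shows that the martingale is likely to exceed $1/2$ at time $T$, which forces $\tau\leq T$.

\subsection{Rescaling and initialization}

Let $\cC$ be the event $\{|w_{0,1}|\geq p/\sqrt n\}$. By Lemma~\ref{lem:ball}, $\Pr[\neg\cC]\leq p$. Define
\[
h_t=1+\eta(\lambda_1-q_t),\qquad
\bu_t=\frac{\one_\cC}{w_{0,1}}\cdot\frac{\bw_t}{h_0h_1\cdots h_{t-1}},\qquad
K_t=\left\|\Exp[\bu_t\bu_t^\top]\right\|,
\]
where $\bu_t=0$ outside $\cC$. Since $0\leq q_t\leq2\lambda_1$, we have $|h_t-1|\leq\eta$. In particular each $\bu_t$ is a bounded random vector. The expectation in $K_t$ is over both the start and the stream.

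\begin{lemma}[Initialization]\label{lem:init}
$K_0\leq4/p$.
\end{lemma}
\begin{proof}
The law of $\bu_0$ is invariant under permutations and sign changes of the coordinates $2,\dots,n$. So $\Exp[\bu_0\bu_0^\top]$ is diagonal, and its last $n-1$ diagonal entries are equal. The first entry is $\Pr[\cC]\leq1$. By Lemma~\ref{lem:ball}, the trace is
\[
\Exp\left[\frac{\one_\cC}{w_{0,1}^2}\right]\leq\int_0^{n/p^2}\Pr\left[w_{0,1}^{-2}>r\right]dr\leq\int_0^{n/p^2}\sqrt{\frac nr}\,dr=\frac{2n}p .
\]
Each of the other entries is therefore at most $\frac{2n}{(n-1)p}\leq\frac4p$.
\end{proof}

\subsection{The second moment of one step}

\begin{lemma}\label{lem:second}
The process $(u_{t,1})$ is a martingale, and for every $t\geq1$,
\[
\Exp\left[(u_{t,1}-u_{t-1,1})^2\right]\leq\gamma\nu K_{t-1}\qquad\text{and}\qquad K_t\leq(1+\gamma\nu)K_{t-1}.
\]
\end{lemma}
\begin{proof}
Let $L=\lambda_1I-A$. Since $\bu$ is a scalar multiple of $\bw$, the rule~\eqref{eq:oja} becomes
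\[
\bu'=\frac{\bu+\eta\br}{h},\qquad\text{where}\quad\br=\ip{\bx}{\bu}\bx-y^2\bu .
\]
We have $\eta\,\Exp_\bx[\br]=\eta(A-qI)\bu=(h-1)\bu-\eta L\bu$. Hence
\[
\bu'=\bar\bu+\bxi,\qquad\text{where}\quad
\bar\bu=\Exp_\bx[\bu']=\bu-\frac\eta hL\bu\quad\text{and}\quad\bxi=\frac\eta h\left(\br-\Exp_\bx[\br]\right).
\]
The first row of $L$ is zero, so $(u_{t,1})$ is a martingale, and its increment at this step is $\xi_1$.

Fix a unit vector $\ba$. We bound $\bxi$ and $\bar\bu$ in the direction $\ba$, using that $\Exp[\ip{\bb}{\bu}^2]\leq K\|\bb\|^2$ for every fixed vector $\bb$.

\emph{The noise.} The input $\bx$ is a unit vector independent of $\bu$. Conditioning on $\bx$ gives
\[
\Exp\left[\ip{\ba}{\bx}^2\ip{\bx}{\bu}^2\right]\leq K\,\Exp\left[\ip{\ba}{\bx}^2\right]\leq\lambda_1K .
\]
Conditioning on the past instead, and using $\Exp_\bx[y^4]\leq(1+\eta)q$, gives
\[
\Exp\left[y^4\ip{\ba}{\bu}^2\right]\leq(1+\eta)^2\lambda_1K .
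\]
A conditional variance is at most the conditional second moment, and $h\geq1-\eta$. Since $\eta\leq1/80$, it follows that
\begin{equation}\label{eq:noise}
\Exp\left[\ip{\ba}{\bxi}^2\right]\leq\frac{\eta^2\,\Exp[\ip{\ba}{\br}^2]}{(1-\eta)^2}
\leq\frac{2+2(1+\eta)^2}{(1-\eta)^2}\,\eta^2\lambda_1K\leq5\eta^2\lambda_1K .
\end{equation}
As $\gamma\nu=8\eta^2\lambda_1$, the choice $\ba=\be_1$ proves the first inequality of the lemma.

\emph{The mean.} Write
\[
\ip{\ba}{\bar\bu}=\ip{(I-\eta L)\ba}{\bu}+\left(\eta-\frac\eta h\right)\ip{L\ba}{\bu}.
\]
Here $\|I-\eta L\|\leq1$, $\|L\|\leq\lambda_1$, and $|\eta-\eta/h|\leq\eta^2/(1-\eta)$. By the triangle inequality for the root mean square,
\begin{equation}\label{eq:mean}
\Exp\left[\ip{\ba}{\bar\bu}^2\right]\leq\left(1+\frac{\eta^2\lambda_1}{1-\eta}\right)^2K\leq(1+3\eta^2\lambda_1)K .
\end{equation}

Since $\Exp_\bx[\bxi]=0$, the second moment $\Exp[\ip{\ba}{\bu'}^2]$ is the sum of the left sides of~\eqref{eq:noise} and~\eqref{eq:mean}. It is therefore at most $(1+\gamma\nu)K$. Maximizing over $\ba$ proves the second inequality.
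\end{proof}

\subsection{Reaching the local regime}\label{sec:reach}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Martingale increments are orthogonal, and $\gamma\nu T\leq p^2/32\leq1$. So Lemmas~\ref{lem:second} and~\ref{lem:init} give
\[
\Exp\left[(u_{T,1}-u_{0,1})^2\right]\leq\sum_{t=0}^{T-1}\gamma\nu(1+\gamma\nu)^tK_0\leq\left(e^{\gamma\nu T}-1\right)K_0\leq2\gamma\nu T\cdot\frac4p\leq\frac p4 .
\]
By Chebyshev's inequality, $\Pr[|u_{T,1}-u_{0,1}|\geq\frac12]\leq p$.

Now suppose that $\cC$ holds and $\tau>T$. For every $t<T$ we have $s_t>\frac12$, so Lemma~\ref{lem:basic}(c) gives $h_t\geq1+\gamma/3\geq e^{\gamma/4}$. Since $|w_{T,1}|\leq2$, we obtain
\[
|u_{T,1}|\leq\frac{2\sqrt n}{p}\,e^{-\gamma T/4}\leq\frac12,\qquad\text{whereas}\qquad u_{0,1}=1 .
\]
Therefore $\Pr[\tau>T]\leq\Pr[\neg\cC]+\Pr[|u_{T,1}-u_{0,1}|\geq\frac12]\leq2p$.
\end{proof}

\subsection{Combining the two phases}

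\begin{proof}[Proof of Theorem~\ref{thm:main}, global convergence]
Let $\ell=\log\frac n\delta\geq\log2$. The hypothesis on $\eta$ gives $\nu\ell\leq10^{-4}\delta^2$. Put $p=\delta/4$ and $T_0=\lceil18\ell/\gamma\rceil$. Since $16\sqrt n\leq n^{9/2}$, we have
\[
4\log\frac{4\sqrt n}{p}\leq18\ell\leq\gamma T_0\leq19\ell\leq\frac{\delta^2}{512\nu}=\frac{p^2}{32\nu}.
\]
So Theorem~\ref{thm:global} gives $\Pr[\tau>T_0]\leq\delta/2$.

Fix $t\leq T_0$ and condition on $\cF_t$. On the event $\{\tau=t\}\in\cF_t$, the rule continues with fresh inputs from an admissible vector with $s_t\leq\frac12$. By~\eqref{eq:params} and the bound on $\nu\ell$, the remaining time satisfies
\[
4\log\tfrac1\epsilon\leq\gamma(T-t)\leq21\left(\log\tfrac1\epsilon+\ell\right)\leq\frac1{4\nu}.
\]
By Theorem~\ref{thm:local} and~\eqref{eq:params}, the conditional probability that $s_T>\epsilon$ is at most $9e^{-\epsilon/(2\nu)}<\delta/2$. The events $\{\tau=t\}$ are disjoint, so
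\[
\Pr[s_T>\epsilon]\leq\Pr[\tau>T_0]+\Pr[\tau\leq T_0,\ s_T>\epsilon]<\delta .\qedhere
\]
\end{proof}

\section{Conclusions and Future Directions}

The convergence theorem of Chou and Wang follows from two one-step estimates, Lemmas~\ref{lem:mgf} and~\ref{lem:second}. Both hold at all times, with no conditioning on the good behavior of the trajectory. We close with two questions.

\paragraph{Biological aspects.}
Networks with several output neurons learn a principal subspace. Does a matrix version of the multiplier $h_t$ give an equally short analysis of such networks?

\paragraph{Algorithmic aspects.}
The factor $\delta^{-2}$ in the global rate arises because we give up on starts with a small first coordinate and use only second moments for the rest. Can it be replaced by a polylogarithmic factor for the biological rule?

\begin{thebibliography}{JJKNS16}

\bibitem[AL17]{AL17}
Zeyuan Allen-Zhu and Yuanzhi Li.
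First efficient convergence for streaming $k$-PCA: a global, gap-free, and near-optimal rate.
In \emph{FOCS}, 2017. arXiv:1607.07837.

\bibitem[BDF13]{BDF13}
Akshay Balsubramani, Sanjoy Dasgupta, and Yoav Freund.
The fast convergence of incremental PCA.
In \emph{NIPS}, 2013. arXiv:1501.03796.

\bibitem[CSWY21]{CSWY21}
Chi-Ning Chou, Juspreet Singh Sandhu, Mien Brabeeba Wang, and Tiancheng Yu.
A general framework for analyzing stochastic dynamics in learning algorithms.
arXiv:2006.06171, version of 2021.

\bibitem[CW20]{CW20}
Chi-Ning Chou and Mien Brabeeba Wang.
ODE-inspired analysis for the biological version of Oja's rule in solving streaming PCA.
In \emph{COLT}, 2020. Full version: arXiv:1911.02363.

\bibitem[Duf97]{Duf97}
Marie Duflo.
\emph{Random Iterative Models}. Springer, 1997.

\bibitem[GKTY26]{GKTY26}
Anming Gu, Syamantak Kumar, Kevin Tian, and Chutong Yang.
Gap-free streaming PCA beyond rank-one updates: near-optimal rates and applications to differential privacy.
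arXiv:2609.26508, 2026.

\bibitem[HLPR19]{HLPR19}
Nicholas J.~A. Harvey, Christopher Liaw, Yaniv Plan, and Sikander Randhawa.
Tight analyses for non-smooth stochastic gradient descent.
In \emph{COLT}, 2019. arXiv:1812.05217.

\bibitem[HNW21]{HNW21}
De Huang, Jonathan Niles-Weed, and Rachel Ward.
Streaming $k$-PCA: efficient guarantees for Oja's algorithm, beyond rank-one updates.
In \emph{COLT}, 2021. arXiv:2102.03646.

\bibitem[JJKNS16]{JJKNS16}
Prateek Jain, Chi Jin, Sham M. Kakade, Praneeth Netrapalli, and Aaron Sidford.
Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm.
In \emph{COLT}, 2016. arXiv:1602.06929.

\bibitem[Oja82]{Oja82}
Erkki Oja.
Simplified neuron model as a principal component analyzer.
\emph{Journal of Mathematical Biology}, 15(3):267--273, 1982.

\bibitem[OK85]{OK85}
Erkki Oja and Juha Karhunen.
On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix.
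\emph{Journal of Mathematical Analysis and Applications}, 106(1):69--84, 1985.

\bibitem[PRS25]{PRS25}
Tuan Pham, Alessandro Rinaldo, and Purnamrita Sarkar.
Time-uniform concentration bounds for iterative algorithms.
arXiv:2511.18273, 2025.

\bibitem[PRS26]{PRS26}
Tuan Pham, Alessandro Rinaldo, and Purnamrita Sarkar.
Streaming PCA: averaging from a geometric perspective.
arXiv:2609.23332, 2026.

\bibitem[Vil39]{Vil39}
Jean Ville.
\emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\end{thebibliography}

\end{document}
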